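# ESTIMATING THE LOCATION OF A REGRESSION MAXIMUM FROM PAIRS: THE EXACT LOSS OF EFFICIENCY

Claude

*Autonomous unpublished manuscript*

**Abstract** Let observations $(X,Y)$ arrive in independent pairs, the two members of a pair being independent and identically distributed. The design density and the regression curve may change from pair to pair, and only the location $\theta$ of the maximum is common. We assume that the densities are bounded below on an interval and have Hölder smoothness $s>0$, that the curves have Hölder smoothness $\beta\ge2$ and a nondegenerate interior maximum, and that conditional second moments are bounded. We find the minimax rate for $\theta$ for all $\beta$ and $s$. It is attained by a stochastic approximation procedure, tuned to the class, that stores a single number. The usual rate $n^{-(\beta-1)/(2\beta+1)}$ survives if and only if $s\ge\beta$. Single observations do not identify $\theta$, and for $\beta\le2s+2$ no larger fixed block size gives a better rate than pairs.

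AMS Subject classifications: Primary: 62L20. Secondary: 62G08, 62C20.

Keywords and Phrases: Passive stochastic approximation, location of a maximum, unknown design density, incidental parameters, minimax rates.

## 1. Introduction

Let $(X,Y)$ be a bivariate random variable, let $f$ be the density of $X$, and let $m(x)=E(Y|X=x)$ have its maximum at $\theta$. A kernel average of the responses estimates $mf$, and the maximum of $mf$ is in general not at $\theta$. Härdle and Nixdorf (1986) removed the unknown $f$ by means of the identity

$$f^2m'=f\,(mf)'-(mf)\,f'.$$

The right side can be estimated from two independent observations. This gives a recursion for $\theta$ that consumes one pair per step and stores nothing but its current value. They remark that sampling in pairs costs some efficiency. Indeed, at bandwidth $h$ their increments have variance of order $h^{-4}$, against $h^{-3}$ for a kernel estimate of a derivative. Balanced against a bias $h^{\beta-1}$, these variances give the rates $n^{-(\beta-1)/(2\beta+2)}$ and $n^{-(\beta-1)/(2\beta+1)}$. We ask how much of this loss is inherent in the pairs.

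The question needs a model, because a procedure that stores data can undo the pairing, and one real number can encode any amount of data. What distinguishes the recursion of Härdle and Nixdorf is that each pair by itself moves the estimate towards $\theta$ on average. Such an argument never uses that different pairs have the same law. We therefore let the $n$-th pair $(X_n,Y_n),(\bar X_n,\bar Y_n)$ have its own density $f_n$ and its own curve $m_n$, with only $\theta$ in common.

In this model we determine the minimax rate, without logarithmic gaps, for all Hölder exponents $\beta\ge2$ of the curves and $s>0$ of the densities. It is attained by

$$(1)\qquad Z_{n+1}=\Big[Z_n+\frac{32}{\kappa n}\,W_{h_n}(X_n-Z_n,\bar X_n-Z_n)\,(Y_n-\bar Y_n)\Big]_J,\quad n\ge1.$$

Here $[\,\cdot\,]_J$ is the projection onto an interval $J$ containing $\theta$, $Z_1\in J$ is fixed, $\kappa$ is a lower bound for the curvature, and $W_h$ is an explicit bivariate kernel.

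The rate has six regimes. For $s\ge\beta$, pairing costs nothing in the rate. For $s<\beta$ there is a polynomial loss which no estimator avoids. This contrasts with identically distributed data, for which the smoothness of the design does not affect the exponent. We also study blocks of $k$ observations in place of pairs.

Related work on recursions with uncontrolled design concerns identically distributed data. Nazin, Polyak and Tsybakov (1989, 1992) obtained optimal versions of the Härdle–Nixdorf procedure for zeros. For extrema, Tsybakov (1990) showed that $n^{-(\beta-1)/(2\beta+1)}$ is the minimax rate and attained it recursively with $f$ known. Akhavan, Gogolashvili and Tsybakov (2022) attained it up to a logarithm with $f$ unknown, using all past observations at each step. In their setting of identically distributed data, (1) needs neither $f$, nor past data, nor the logarithm, but it needs dimension one and $s\ge\beta$, which they do not assume. Effects of a rough design on other functionals were found by Aronow and Lopatto (2026) and by Hou and Li (2026). We know of no earlier rates for the present model.

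Several of our tools are borrowed. Pair-specific nuisance parameters go back to Neyman and Scott (1948), and differencing within pairs is standard for panel data; see Manski (1987). Our kernels use the sparse tensor sums of Smolyak (1963), which are related to the truncations of Robins et al. (2017). They also use the small bias of twicing kernels (Newey, Hsieh and Robins, 2004). The lower bounds use convex hulls, as in Le Cam (1973) and Donoho and Liu (1991). That convex hulls of product measures limit what several observations can identify was shown by Casalaina-Martin et al. (2017).

Section 2 states the results and derives the convergence of (1). Section 3 gives numerical values and an application. The remaining proofs are in Section 4.

## 2. Results

Put $I=[-1,1]$ and $J=[-\frac12,\frac12]$. For $\alpha>0$ and $\ell=\lceil\alpha\rceil-1$ we use the Hölder norm on $I$,

$$\|g\|_\alpha=\max_{j\le\ell}\|g^{(j)}\|_\infty+\sup_{x\ne y}\frac{|g^{(\ell)}(x)-g^{(\ell)}(y)|}{|x-y|^{\alpha-\ell}}.$$

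Fix $\beta\ge2$, $s>0$, $L\ge2$ and $0<\kappa\le\frac14$. For $\theta\in J$, let $\mathcal P_\theta$ be the class of laws of $(X,Y)$ with the following three properties. The design satisfies

(A1) $X$ has a density $f$ on $I$ with $f\ge\frac14$ and $\|f\|_s\le L$.

The responses satisfy

(A2) $\|m\|_\beta\le L$ and $E(Y^2|X)\le L$.

The maximum is located by

(A3) $(x-\theta)\,m'(x)\le-\kappa(x-\theta)^2$ for $x\in I$.

We observe independent blocks, the $n$-th of which consists of $k$ independent observations from a law $P_n\in\mathcal P_\theta$. The minimax risk over all estimators $T$ based on $n$ blocks is

$$R_{n,k}=\inf_T\ \sup_{\theta\in J}\ \sup_{P_1,\dots,P_n\in\mathcal P_\theta}E(T-\theta)^2 .$$

Constants, including those implied by $O$, $o$ and $\asymp$, depend only on $\beta,s,L,\kappa,k$ unless we say otherwise.

The rate for pairs is described by

$$p=\min\{\beta-1,\ \max(2s+1,s+2)\},\qquad r=\frac p{2p+3+\lambda},$$

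where

$$\lambda=\begin{cases}0,&\beta\le s,\\ (\beta-s)/\beta,& s<\beta\le s+2,\\ (\beta-s)/(s+2),& s+2<\beta\le2s+2,\\ p/(2s+1),&\beta>2s+2.\end{cases}$$

The last case splits into three, according to the value of $p$. The numbers $p$ and $3+\lambda$ are the orders of the bias and the variance of our kernel.

**Lemma 1.** *For all small $h>0$ there is a bounded function $W_h$, supported in $J^2$ and depending only on $h,\beta,s$, such that $\iint W_h^2\le Ch^{-3-\lambda}$ and the following holds. For two independent observations from a law satisfying (A1) and (A2), and for $z\in J$,*

$$E\{W_h(X-z,\bar X-z)(Y-\bar Y)\}=\{f(z)^2+o(1)\}\,m'(z)+O(h^p),$$

*uniformly in the law and in $z$ as $h\to0$.*

For the remaining values of $h$ we put $W_h=0$.

**Theorem 1.** *Let $k=2$ and $h_n=n^{-1/(2p+3+\lambda)}$. For every $\theta\in J$ and all $P_1,P_2,\ldots\in\mathcal P_\theta$, the sequence (1) converges to $\theta$ almost surely, and*

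$$E(Z_{n+1}-\theta)^2\le Cn^{-2r}.$$

The deduction from Lemma 1 is short, so we include it at once. Put $e_n=Z_n-\theta$. For large $n$ the factor of $m'(z)$ in Lemma 1 is at least $1/32$. By (A1) and (A2), the second moment of $W_h(X-z,\bar X-z)(Y-\bar Y)$ is $O(h^{-3-\lambda})$. The projection does not increase the distance to $\theta$, so (A3) gives

$$E(e_{n+1}^2|Z_1,\dots,Z_n)\le\Big(1-\frac2n\Big)e_n^2+\frac Cn|e_n|h_n^p+\frac C{n^2}h_n^{-3-\lambda}.$$

Since $C|e_n|h_n^p\le e_n^2+C^2h_n^{2p}$, we obtain

$$(2)\qquad E(e_{n+1}^2|Z_1,\dots,Z_n)\le\Big(1-\frac1n\Big)e_n^2+Cn^{-1-2r}.$$

After enlarging $C$ this holds for all $n$, because $|e_n|\le1$. Thus $nEe_{n+1}^2\le(n-1)Ee_n^2+Cn^{-2r}$, and summation gives the bound, as $2r<1$. Finally, $e_n^2+C\sum_{j\ge n}j^{-1-2r}$ is a nonnegative supermartingale whose mean tends to zero, so it tends to zero almost surely. □

The main result is that no estimator does better, whatever it stores.

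**Theorem 2.** *For all $\beta\ge2$ and $s>0$ we have $R_{n,2}\asymp n^{-2r}$.*

This has consequences for identically distributed data too. It limits the estimating functions on which a recursion can be built. It also limits the rates that can be derived from a one-step inequality such as (2), which is the usual route to convergence (Venter, 1966).

**Corollary.** *(a) Let $\theta>0$ be small. Let $\psi$ be a function of a pair with $E_P\psi\le0$ for all $P\in\mathcal P_0$ and $E_P\psi\ge\theta$ for all $P\in\mathcal P_\theta$. Then*

$$\sup_{P\in\mathcal P_0}E_P\psi^2\ge c\,\theta^{-(3+\lambda)/p}.$$

*(b) Let $\Phi_n(z,\cdot)$ be $J$-valued functions of a pair, and let $\alpha_n\le1$ and $\delta_n\ge0$. Suppose that for all $z,\theta\in J$ and $P\in\mathcal P_\theta$,*

$$E_P(\Phi_n(z,\cdot)-\theta)^2\le(1-\alpha_n)(z-\theta)^2+\delta_n .$$

*Then the resulting risk bounds $v_1=1$, $v_{n+1}=(1-\alpha_n)v_n+\delta_n$ satisfy $v_{n+1}\ge cn^{-2r}$ for large $n$.*

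Next we show that a second observation is indispensable, and that further ones often do not help.

**Theorem 3.** *(a) $R_{n,1}\ge1/256$ for all $n$.*

*(b) If $k\ge2$ is fixed and $\beta\le2s+2$, then $R_{n,k}\asymp n^{-2r}$.*

*(c) For every fixed $k\ge2$, we have $R_{n,k}=O(n^{-2(\beta-1)/(2\beta+1)})$ if and only if $s\ge\beta$.*

For very smooth curves larger blocks do help, but only up to a limit set by the design.

**Theorem 4.** *Put $r^*=(s+1)/(2s+3)$.*

*(a) For all $k$, $\beta$ and $r'>r^*$, we have $R_{n,k}\ge cn^{-2r'}$ with $c>0$ depending also on $r'$.*

*(b) Let $k\ge2$, $p_k=(k-1)(s+1)$ and $\beta\ge p_k+1$. Then a recursion that stores one number has risk $O(n^{-2r_k})$, where $r_k=p_k/(2p_k+k+2)$. These exponents tend to $r^*$ as $k\to\infty$.*

**Remark 1.** The lower bounds are proved with responses $\pm1$. Adding independent standard normal noise preserves (A1)–(A3), so they also hold if $(X,Y)$ is required to have a joint density. We do not claim them for the smaller model in which $Y-m(X)$ is normal.

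**Remark 2.** For $k\ge3$ and $\beta>2s+2$ we have only the bounds above, and the exact exponent remains open.

## 3. Numerical Values and an Application

Table 1 lists the exponent $r$. Its last column gives the exponent for identically distributed data.

**Table 1**

| | $s=\frac12$ | $s=1$ | $s=2$ | $s=3$ | $\frac{\beta-1}{2\beta+1}$ |
|---|---|---|---|---|---|
| $\beta=2$ | 4/23 | 2/11 | 1/5 | 1/5 | 1/5 |
| $\beta=3$ | 1/4 | 6/23 | 3/11 | 2/7 | 2/7 |
| $\beta=4$ | 10/37 | 3/10 | 6/19 | 12/37 | 1/3 |
| $\beta=8$ | 10/37 | 3/10 | 5/14 | 7/18 | 7/17 |

For $\beta=s=2$ and $\beta=s=3$, a variance of order $h^{-4}$ gives the exponents $1/6$ and $1/4$. Procedure (1) improves these to $1/5$ and $2/7$ with the same memory.

As an application, suppose that each subject is measured at two independent random times. Each subject has its own distribution of times and its own response curve, and all curves peak at the same time. Pooling the subjects can then be inconsistent, by a form of Simpson's paradox. To see this, let $Y=\pm1$, let $m_0(x)=-x^2/4$, and take two equally frequent types of subject with

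$$f_\pm(x)=\tfrac12(1\pm x/4),\qquad m_\pm(x)=m_0(x)\pm\tfrac14 .$$

Both laws belong to $\mathcal P_0$. A single observation from their mixture has the law determined by

$$(3)\qquad \tfrac12\sum_\pm f_\pm(x)\{1+y\,m_\pm(x)\}=\tfrac12\{1+y\,(m_0(x)+x/16)\},$$

and this law belongs to $\mathcal P_{1/8}$. Thus every subject peaks at $0$, while the pooled curve peaks at $1/8$. Procedure (1) converges to $0$.

## 4. Proofs

We first construct the kernel. The lower bounds are then reduced to an interpolation problem in Lemma 2, and that problem is solved in Lemma 3.

**Proof of Lemma 1.** Replacing $s$ by $\min(s,\beta)$ and $\beta$ by $p+1$ changes neither $p$ nor $\lambda$. Up to a change of $L$, it only enlarges the class. So we assume $s\le\beta=p+1$. We translate $z$ to $0$ and put $H=h^\lambda$.

Let $N$ be a large integer. Choose smooth $K_0,\dots,K_N$ supported in $J$, with $\int K_l(u)u^jdu=\delta_{jl}$ for $0\le j,l\le N$. We may take $K_0(u)=uK_1(u)$, by imposing one more vanishing moment on $K_1$. For $0<a\le1$ put $K_{l,a}(u)=a^{-l-1}K_l(u/a)$, and write $F[g]=\int Fg$. We shall constantly use the implication

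$$(4)\qquad g(x)=\sum_{j\le N}g_jx^j+O(|x|^\alpha)\quad\Longrightarrow\quad K_{l,a}[g]=g_l+O(a^{\alpha-l}).$$

Write $m=m(0)+m'(0)x+\mu$ and $\mu=\pi+\rho$, where $\pi$ is the Taylor polynomial of $\mu$ and $\rho=O(|x|^\beta)$. The polynomial $\pi$ has no constant or linear term. Write also $f=Q+O(|x|^s)$, where $Q=\sum Q_lx^l$ has degree less than $s$. With $\sigma=\min(\beta,s+2)$ we then have

$$xf=xQ+O(|x|^{s+1}),\qquad \mu f=\pi Q+O(|x|^\sigma).$$

For a kernel $W$ put

$$B_W(g)=\iint W(u,v)\{g(u)-g(v)\}f(u)f(v)\,du\,dv ,$$

so that $B_{F\otimes G}(g)=F[gf]G[f]-F[f]G[gf]$. The expectation in the lemma equals $m'(0)B_W(x)+B_W(\mu)$. It therefore suffices to find $W$ with

$$(5)\qquad \|W\|_2\le Ch^{-3/2}H^{-1/2},\qquad B_W(x)=f(0)^2+o(1),\qquad B_W(\mu)=O(h^{\beta-1}).$$

*Step 1: a first kernel for $\beta\le2s+2$.* Here $\lambda=(\beta-s)/\sigma$, so

$$h\le H\le1,\qquad h^{s-1}H^\sigma=h^{\beta-1}.$$

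Moreover $\lambda<\beta-1$, which gives $h^{s-1}H^{s+1}\le h^{\beta-1}/H=o(1)$.

Put $a_j=2^jh$ and $b_j=4^{-j}H$. Let $j_1=0$ if $s\le1$, and otherwise let $j_1$ be the largest $j$ with $a_j\le1$. Put $\Delta_j=K_{1,a_j}-K_{1,a_{j+1}}$ for $j<j_1$, and $\Delta_{j_1}=K_{1,a_{j_1}}$. These functions sum to $K_{1,h}$. Define

$$W^{(1)}=\sum_{j=0}^{j_1}\Delta_j\otimes K_{0,b_j}.$$

Its norm is at most $C\sum a_j^{-3/2}b_j^{-1/2}\le Ch^{-3/2}H^{-1/2}$.

By (4), $\Delta_j[f]=O(a_j^{s-1})$ and $\Delta_j[\mu f]=O(a_j^{\sigma-1})$. For $j=j_1$ the first bound holds because either $Q_1=0$ or $a_j\asymp1$. Also $K_{0,b}[f]=f(0)+O(b^s)$ and $K_{0,b}[\mu f]=O(b^\sigma)$. Hence

$$B_{W^{(1)}}(\mu)=f(0)K_{1,h}[\mu f]+O\Big(\sum_j\big(a_j^{\sigma-1}b_j^s+a_j^{s-1}b_j^\sigma\big)\Big).$$

If the sum has more than one term, then $s>1$, so $\sigma-1<2s$ and both series decrease geometrically. Their first terms are at most $h^{s-1}H^\sigma$. Thus

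$$(6)\qquad B_{W^{(1)}}(\mu)=f(0)K_{1,h}[\mu f]+O(h^{\beta-1}).$$

In the same way,

$$B_{W^{(1)}}(x)=f(0)K_{1,h}[xf]+O\Big(\sum_j|\Delta_j[xf]|\,b_j^s\Big)+O(h^{s-1}H^{s+1}).$$

If $s\le1$, the middle term is $O(H^s)$, and $\lambda>0$. If $s>1$, then $\Delta_j[xf]=O(a_j^s)$ and the middle term is $O(h^s)$. In both cases $B_{W^{(1)}}(x)=f(0)^2+o(1)$.

If $\beta\le s+2$, then $K_{1,h}[\mu f]=O(h^{\beta-1})$, and $W=W^{(1)}$ satisfies (5).

*Step 2: corrections for $s+2<\beta\le2s+2$.* Now $\sigma=s+2$, and the leading term of (6) must be cancelled. Put $N_0=\lceil\beta\rceil+\lceil s\rceil$, take $N\ge2N_0$, and define

$$M_l(u)=u^lK_{1,h}(u),\qquad W^{(2)}=\sum_{l=2}^{N_0}M_l\otimes K_{l,H}.$$

The $l$-th term has norm $O(h^{l-3/2}H^{-l-1/2})=O(h^{-3/2}H^{-1/2})$. For $l\ge2$, (4) gives

$$M_l[f]=O(h^{l+s-1}),\qquad M_l[xf]=O(h^{l+s}),\qquad M_l[\mu f]=O(h^{l+s+1}).$$

Applying (4) to $K_{l,H}$ and using $h\le H$, we get $B_{W^{(2)}}(x)=O(h^s)$ and

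$$B_{W^{(2)}}(\mu)=\sum_{l=2}^{N_0}\big\{M_l[\mu f]\,Q_l-M_l[f]\,(\pi Q)_l\big\}+O(h^{s-1}H^{s+2}).$$

If this sum is extended over $0\le l\le N_0$, it becomes

$$K_{1,h}[\mu fQ]-K_{1,h}[f\pi Q]=K_{1,h}[\rho fQ]=O(h^{\beta-1}).$$

The term $l=0$ is the leading term of (6). The term $l=1$ is $Q_1K_{0,h}[\mu f]$, because $M_1=K_{0,h}$. Therefore

$$(7)\qquad B_{W^{(1)}+W^{(2)}}(\mu)=-Q_1K_{0,h}[\mu f]+O(h^{\beta-1}).$$

If $s\le1$, then $Q_1=0$, and $W=W^{(1)}+W^{(2)}$ satisfies (5).

If $s>1$, put $c_j=4^{-j}h$ and $d_j=2^jH$. Let $j_2$ be the largest $j$ with $d_j\le1$, and define

$$W^{(3)}=\sum_{j=0}^{j_2}(K_{0,c_j}-K_{0,c_{j+1}})\otimes K_{1,d_j}.$$

Its norm is at most $C\sum c_j^{-1/2}d_j^{-3/2}\le Ch^{-3/2}H^{-1/2}$. By (4), $B_{W^{(3)}}(x)=O(\sum c_j^s)=O(h^s)$ and

$$B_{W^{(3)}}(\mu)=Q_1K_{0,h}[\mu f]+O\Big(c_{j_2+1}^{s+2}+\sum_j\big(c_j^{s+2}d_j^{s-1}+c_j^sd_j^{s+1}\big)\Big).$$

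Both series decrease geometrically since $s>1$, and $c_{j_2+1}\le hH^2$. So the error is $O(h^{s-1}H^{s+2})=O(h^{\beta-1})$. By (7), $W=W^{(1)}+W^{(2)}+W^{(3)}$ satisfies (5).

*Step 3: the case $\beta>2s+2$.* After our reduction this means $s<1$ and $\beta\le s+3<4$. Now $\lambda>1$ and $H^{2s+1}=h^{\beta-1}$. We use pairs that lie almost symmetrically about $0$:

$$W(u,v)=\tfrac12K_{1,h}(u)\,\tilde K(u+v),\qquad \tilde K=2K_{0,H}-K_{0,H}*K_{0,H}.$$

The norm is as required in (5), the support lies in $[-2h,2h]^2$, and $\iint|W|=O(1/h)$. The kernel $\tilde K$ has integral one and vanishing moments of orders $1,\dots,N$. Hence $\iint W(u,v)\{g(u)-g(v)\}\,du\,dv=g'(0)$ for cubic polynomials $g$. Since $f(u)f(v)=f(0)^2+O(h^s)$ on the support,

$$B_W(x)=f(0)^2+O(h^s),\qquad B_W(x^3)=O(h^{s+2}),\qquad B_W(\rho)=O(h^{\beta-1}).$$

It remains to bound $B_W(x^2)$. Put $G(w)=wK_{0,H}(w)$, so that $w\tilde K(w)=2(G-G*K_{0,H})(w)$. Factoring $u^2-v^2=(u-v)(u+v)$ gives $B_W(x^2)=S_0-S_1$, where

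$$S_i=\int\Gamma_i(u)\Big\{g_i(u)-\int K_{0,H}(w)g_i(u+w)\,dw\Big\}du,$$

$$g_i(u)=u^{1-i}K_{1,h}(u)f(u),\qquad \Gamma_i(u)=\int G(w)(w-u)^if(w-u)\,dw .$$

Only $|u|\le h$ contributes. We have $\int G=\int wG=0$ and $\int|G|=O(H)$. Replacing $f(w-u)$ by $f(-u)$ therefore shows that $\Gamma_i=O(h^iH^{1+s})$.

In the braces we replace $f(u+w)$ by $f(u)$ and expand the smooth factor $u^{1-i}K_{1,h}(u)$. This bounds the braces by $Ch^{-1-i}\{H^s+(H/h)^N\}$. As $\lambda>1$, we may choose $N$ so that $(H/h)^N\le H^s$. Then $S_i=O(H^{1+2s})=O(h^{\beta-1})$, and (5) follows. □

For the lower bounds we consider functions $U(x,t)$ of $x\in I^k$ and $t\in I$. We say that $U$ has *cost* at most $M$ if it can be written as a sum or integral

$$U(x,t)=\int g_{1,\omega}(x_1)\cdots g_{k,\omega}(x_k)\,\nu_\omega(t)\,d\omega,\qquad \nu_\omega'(0)=0,$$

with $\int\|\nu_\omega\|_\beta\prod_i\|g_{i,\omega}\|_s\,d\omega\le M$. Complex factors may be allowed, since splitting them into real and imaginary parts changes $M$ by a bounded factor. The *residual* of $U$ is the function $x_1-U(x,x_1)$ on $I^k$.

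The idea is as follows. Shifting the maximum adds a multiple of $t$ to the curve. A function $U$ with small residual imitates this change at the observed points by curves that have zero slope at the origin. These curves may depend on the design points, because designs and curves can be mixed jointly.

**Lemma 2.** *Let $\tau>0$. Suppose that for every small $\varepsilon>0$ there is a function $U$, symmetric in $x$, with cost $O(1/\varepsilon)$ and with squared residual of integral $O(\varepsilon^\tau)$. Then for small $\theta>0$ there are finite mixtures $\varphi_0,\varphi_1$ of block densities from $\mathcal P_0,\mathcal P_\theta$ respectively, with responses $\pm1$ and bounded below by a positive constant, such that*

$$\|\varphi_1-\varphi_0\|_2\le C\theta^{1+\tau/2}.$$

*Moreover $R_{n,k}\ge cn^{-2/(2+\tau)}$.*

**Proof.** Let $\eta>0$ be a small constant. Let $\mathcal B$ be the set of all $(f,\mu)$ with

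$$\|f-\tfrac12\|_s\le\eta,\qquad\|\mu\|_\beta\le\eta,\qquad\mu'(0)=0 .$$

For $(f,\mu)\in\mathcal B$ and $0\le v\le\theta\le\eta$, put $m(x)=-x^2/4+\mu(x)+vx$ and

$$\varphi_{f,\mu,v}(x,y)=\prod_{i=1}^kf(x_i)\{1+y_im(x_i)\}.$$

We work on $I^k\times\{\pm1\}^k$ with the product of Lebesgue measure and the uniform law. After division by $(\int f)^k\in[\frac12,2]$, this function is the density of a block from a law satisfying (A1) and (A2). It is bounded above and below by positive constants.

The slopes of $m'$ lie in $[-\frac34,-\frac14]$. So the law is in $\mathcal P_0$ for $v=0$. It is in $\mathcal P_\theta$ for $v=v(\mu):=\theta/2-\mu'(\theta)$, and $v(\mu)\in[0,\theta]$. Let $d$ be the $L^2$ distance between the convex hulls of these two families of normalized densities.

Suppose $d>0$. Separate the hulls by a unit vector and subtract a constant from that vector. This gives $\psi$ with $\|\psi\|_2\le C$ such that $\Psi(f,\mu,v)=\langle\psi,\varphi_{f,\mu,v}\rangle$ satisfies

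$$\Psi(f,\mu,0)\le0,\qquad\Psi(f,\mu,v(\mu))\ge d/2\qquad\text{on }\mathcal B.$$

Let $D<\infty$ be the supremum of $|\partial_v\Psi|$ over $\mathcal B\times[0,\theta]$. For each $(f,\mu)$ the function $\Psi$ has a zero in $0\le v\le\theta$. Hence

$$(8)\qquad d\le2\theta D,\qquad|\Psi|\le\theta D\quad\text{on }\mathcal B\times[0,\theta].$$

Fix a point $(f,\mu,v)$ of this set. Take directions with $\|g_i\|_s=\|\nu\|_\beta=1$ and $\nu'(0)=0$. Then

$$\Psi\Big(\tfrac12+t_0(f-\tfrac12)+\sum_{i=1}^kt_ig_i,\ \ t_0\mu+t_{k+1}\nu,\ \ v\Big)$$

is a polynomial of degree at most $2k$ in $t_0,\dots,t_{k+1}$. By (8) it is bounded by $\theta D$ on a fixed neighbourhood of the origin. All its coefficients are therefore $O(\theta D)$. So is its mixed derivative in $t_1,\dots,t_{k+1}$ at the point $(1,0,\dots,0)$.

By multilinearity we may apply this to arbitrary directions $fg_1,\dots,fg_k,\nu$. Since $\|fg_i\|_s\le C\|g_i\|_s$, we obtain

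$$\Big|\Big\langle\psi,\ \varphi_{f,\mu,v}\sum_\varpi\prod_lg_{\varpi(l)}(x_l)\sum_i\frac{y_i\,\nu(x_i)}{1+y_im(x_i)}\Big\rangle\Big|\le C\theta D\,\|\nu\|_\beta\prod_l\|g_l\|_s ,$$

where $\varpi$ runs over all permutations. Integrating over the representation of $U$ and using its symmetry gives

$$\Big|\Big\langle\psi,\ \varphi_{f,\mu,v}\sum_i\frac{y_i\,U(x,x_i)}{1+y_im(x_i)}\Big\rangle\Big|\le C_1\theta D/\varepsilon .$$

The same inner product with $x_i$ in place of $U(x,x_i)$ equals $\partial_v\Psi$. By symmetry and the Cauchy–Schwarz inequality, the two differ by $O(\varepsilon^{\tau/2})$. Taking the supremum, we find

$$D\le C_1\theta D/\varepsilon+C\varepsilon^{\tau/2}.$$

Choose $\varepsilon=2C_1\theta$. Then $D=O(\theta^{\tau/2})$, and (8) gives $d=O(\theta^{1+\tau/2})$. This bound is trivial if $d=0$, so the first assertion is proved.

Now take $\theta=n^{-1/(2+\tau)}$. The densities $\varphi_0^{\otimes n}$ and $\varphi_1^{\otimes n}$ describe the data when $P_1,\dots,P_n$ are drawn independently from finite subsets of $\mathcal P_0$ and $\mathcal P_\theta$. Their Kullback–Leibler divergence is at most $Cn\|\varphi_1-\varphi_0\|_2^2\le C'$. Every test between them therefore has an error probability of at least $e^{-C'}/4$ (Tsybakov, 2009, Theorem 2.2). Hence $R_{n,k}\ge c\theta^2$. □

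**Lemma 3.** *The hypothesis of Lemma 2 holds in the following cases.*

*(i) For every $k$, with $\tau=\{3+(1-s/\beta)_+\}/(\beta-1)$.*

*(ii) For $k\ge2$ and $s+2<\beta\le2s+2$, with $\tau=(3+\lambda)/p$.*

*(iii) For $k=2$ and $\beta>2s+2$, with $\tau=(3+\lambda)/p$.*

*(iv) For every $k$, with any positive $\tau<1/(s+1)$.*

**Proof.** Let $\phi$ be smooth, even and nonincreasing on $[0,\infty)$, with $\phi=1$ on $[0,1]$ and $\phi=0$ on $[2,\infty)$. Put

$$\phi_a(x)=\phi(x/a),\qquad q(t)=t\phi_h(t).$$

Then $\|q\|_\alpha=O(h^{1-\alpha})$ for each $\alpha>0$, and $t-q(t)$ has zero derivative at $0$. For $a=1,\frac12,\frac14,\ldots$ put $\chi_a=\phi_a-\phi_{a/2}$. These functions are nonnegative, are supported in $a/2\le|x|\le2a$, and sum to one on $I\setminus\{0\}$.

We shall use $\|e^{i\xi x}\|_s\le C(1+|\xi|)^s$. By Fourier inversion after rescaling, this yields the following rule.

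(R) Let $0<a_i\le1$. Let $A$ be smooth and supported in $\prod[-2a_i,2a_i]$, with $|\partial^\alpha A|\le C_\alpha M\prod a_i^{-\alpha_i}$ for all multi-indices $\alpha$. Then for fixed $j\ne1$ the function $A(x)t^j$ has cost $O(M\prod a_i^{-s})$.

*(i)* Put $h=\varepsilon^{1/(\beta-1)}$. If $s\ge\beta$, take $U=t-q(t)$. Its cost is $O(h^{1-\beta})$. Its residual is $q(x_1)$, whose square has integral $O(h^3)$.

If $s<\beta$, put $H=2h^{1-s/\beta}$ and

$$U(x,t)=t-q(t)+\phi_H(t)\sum_iq(x_i).$$

The cost is $O(h^{1-\beta}+H^{-\beta}h^{1-s})=O(1/\varepsilon)$. Since $\phi_Hq=q$, the residual is $-\phi_H(x_1)\sum_{i\ge2}q(x_i)$. Its square has integral $O(h^3H)$, as required.

*(ii)* Put $h=\varepsilon^{1/(\beta-1)}$ and $H=C_0h^\lambda\ge C_0h$, where $C_0$ is a large constant. The polynomial

$$\Pi(t)=\Big(1+t\sum_{l\ge2}\frac1{x_l}\Big)\prod_{l\ge2}\Big(1-\frac t{x_l}\Big)$$

has no linear term and vanishes at $x_2,\dots,x_k$.

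For a dyadic vector $a=(a_2,\dots,a_k)$, let $a_*$ be its smallest entry. Let $b$ be the product of the other entries, with $b=1$ if $k=2$. Fix $\gamma$ with $(s+1)/(s+2)<\gamma<1$, and put $\mathcal A=\{a:a_*b^\gamma\ge H\}$. Define

$$V_1(x,t)=q(x_1)\sum_{a\in\mathcal A}\ \prod_{l\ge2}\chi_{a_l}(x_l)\ \frac{\Pi(t)}{\Pi(x_1)} .$$

On the support of each summand $|x_1/x_l|\le4/C_0$, so $\Pi(x_1)\ge\frac12$. The coefficients of $\Pi$ are $O(a_*^{-2}b^{-1})$ there. Thus (R) applies to each coefficient of the summand, with scales $h,a_2,\dots,a_k$ and $M=ha_*^{-2}b^{-1}$. Summing first over $a_*$, we bound the cost of $V_1$ by

$$Ch^{1-s}\sum_{a\in\mathcal A}a_*^{-2-s}b^{-1-s}\le Ch^{1-s}H^{-2-s}\sum b^{\gamma(s+2)-s-1}=O(h^{1-\beta}).$$

The last sum runs over the other $k-2$ dyadic entries, and it converges because its exponent is positive.

Let $V_i$ arise from $V_1$ by exchanging $x_1$ and $x_i$, and put $U=t-q(t)+\sum_iV_i$. This function is symmetric in $x$. For $i\ge2$ we have $V_i(x,x_1)=0$. So the residual is, almost everywhere,

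$$q(x_1)\sum_{a\notin\mathcal A}\prod_{l\ge2}\chi_{a_l}(x_l).$$

The second factor lies in $[0,1]$. Its integral is at most $C\sum_{a\notin\mathcal A}a_*b\le CH\sum b^{1-\gamma}=O(H)$. Hence the squared residual has integral $O(h^3H)=O(\varepsilon^\tau)$.

*(iii)* Put $h=\varepsilon^{1/p}$ and $H=\varepsilon^{1/(2s+1)}\le h$. We first find a symmetric $U_0$ of cost $O(1/\varepsilon)$ such that

$$(9)\qquad U_0(x,x_j)=x_j\{1-A(x)\},\qquad j=1,2.$$

Here $A$ will be symmetric and will vanish when both $|x_j|>2h$. It will also have the form $\int e^{i\xi\cdot x/h}\,d\alpha(\xi)$, where $\alpha$ is a fixed finite complex measure with absolute moments of all orders.

If $p=\max(2s+1,s+2)$, put $g(x)=\{1-\phi_h(x)\}/x^2$ and

$$U_0=\tfrac12g(x_1)(t^3-x_2t^2+x_1^2x_2)+\tfrac12g(x_2)(t^3-x_1t^2+x_2^2x_1).$$

The cost is $O(h^{-2-s})=O(1/\varepsilon)$. At $t=x_j$ the two cubics equal $x_1^2x_j$ and $x_2^2x_j$. So (9) holds with $A=\{\phi_h(x_1)+\phi_h(x_2)\}/2$.

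Otherwise $p=\beta-1$. Then put

$$A(x)=\frac{q(x_1)-q(x_2)}{x_1-x_2}=\int_0^1q'\big(wx_1+(1-w)x_2\big)\,dw,$$

$$U_0=t-q(t)+q(x_1)-x_1A(x).$$

Since $q(x_1)-x_1A=q(x_2)-x_2A$, the function $U_0$ is symmetric and satisfies (9). The function $q'$ is a fixed smooth, compactly supported function of $t/h$, so $A$ has the stated form. The cost is $O(h^{1-\beta}+h^{-2s})=O(1/\varepsilon)$.

In both cases define

$$U=U_0+A(x)\,\frac{1-\phi_H(x_1+x_2)}{x_1+x_2}\,(t^2+x_1x_2).$$

The fraction equals $-H^{-1}\int_0^1\phi'(w(x_1+x_2)/H)\,dw$. Expand both it and $A$ in exponentials. As $H\le h$, the added term has cost $O(H^{-1-2s})=O(1/\varepsilon)$.

At $t=x_1$ we have $t^2+x_1x_2=x_1(x_1+x_2)$. So the residual is $x_1A(x)\phi_H(x_1+x_2)$. It vanishes unless $|x_1+x_2|\le2H$ and $|x_1|\le4h$. Its square therefore has integral $O(h^3H)=O(\varepsilon^\tau)$.

*(iv)* Let the following sum run over all dyadic vectors $(a_1,\dots,a_k)$ with $\prod a_l\ge H$:

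$$U(x,t)=\sum_a\prod_{l=1}^k\chi_{a_l}(x_l)\cdot t\Big\{1-\prod_{l=1}^k\Big(1-\frac t{x_l}\Big)\Big\}.$$

This function is symmetric in $x$ and has no linear term in $t$. By (R), its cost is at most

$$C\sum_a\prod_la_l^{-1-s}\le CH^{-1-s}\log^{k-1}(1/H).$$

The residual is $x_1$ times the sum of the omitted products $\prod\chi_{a_l}$. Its square has integral $O(H\log^{k-1}(1/H))$. Take $H=\varepsilon^{\tau'}$ with $\tau<\tau'<1/(s+1)$. □

**Proof of Theorem 2.** The upper bound is Theorem 1. Parts (i)–(iii) of Lemma 3 give $\tau=(3+\lambda)/p$ in the ranges $\beta\le s+2$, $s+2<\beta\le2s+2$ and $\beta>2s+2$ respectively. Since $1/(2+\tau)=r$, Lemma 2 gives the lower bound. □

**Proof of the Corollary.** (a) With $\tau=(3+\lambda)/p$ and the mixtures of Lemma 2,

$$\theta\le\langle\psi,\varphi_1-\varphi_0\rangle\le C\|\psi\|_2\,\theta^{1+\tau/2}.$$

Moreover $\|\psi\|_2^2\le CE_P\psi^2$ for the law $P\in\mathcal P_0$ with uniform design, responses $\pm1$ and curve $m_0$.

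(b) Let $Z_{n+1}$ be the value of $\Phi_n(Z_n,\cdot)$ at the $n$-th pair. The assumed inequality involves only the law of that pair. By induction, $E(Z_{n+1}-\theta)^2\le v_{n+1}$ for all $P_1,\dots,P_n\in\mathcal P_\theta$. Hence $v_{n+1}\ge R_{n,2}$. □

**Proof of Theorem 3.** (a) Draw the types of Section 3 independently for each observation. By (3), the data then have the same law under $\theta=0$ as under a constant sequence in $\mathcal P_{1/8}$. So the risk is at least $(1/16)^2$.

For the upper bounds in (b) and (c), apply (1) to two observations from each block. The lower bound in (b) follows from Lemma 2 and parts (i) and (ii) of Lemma 3. If $s<\beta$, part (i) gives $\tau>3/(\beta-1)$, which excludes the rate in (c). □

**Proof of Theorem 4.** Part (a) follows from Lemma 2 and Lemma 3 (iv).

For (b), choose bounded functions $F_1,\dots,F_k$ supported in disjoint closed subintervals of $J$. Let each have integral one and vanishing moments of orders $1,\dots,N$, where $N\ge\beta+s$. Given a block and $z\in J$, put $u_i=X_i-z$. Let $\Lambda$ be the polynomial of degree less than $k$ through the points $(u_i,Y_i)$. We use the increment

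$$\Lambda'(0)\prod_{i=1}^kh^{-1}F_i(u_i/h).$$

Where the product is nonzero, $\Lambda'(0)$ is linear in the $Y_i$ with coefficients $O(1/h)$. So the increment has second moment $O(h^{-k-2})$, and the Taylor remainder of $m$ contributes $O(h^{\beta-1})$ to its mean.

For the Taylor polynomial of $m(z+t)$, the interpolation error is $\prod_i(t-u_i)$ times a polynomial in $u$ and $t$ with bounded coefficients. Every monomial of its derivative at $t=0$ therefore contains at least $k-1$ of the variables $u_i$. Each such variable contributes a factor

$$\int h^{-1}F_i(u/h)\,u^jf(z+u)\,du=O(h^{s+1}),\qquad j\ge1.$$

Hence the mean of the increment is $\{f(z)^k+o(1)\}m'(z)+O(h^{p_k})$. The proof of Theorem 1 now applies, with gain $2\cdot4^k/(\kappa n)$ and $h_n=n^{-1/(2p_k+k+2)}$. □
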